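# Equal Shares from Distributed Neighbor Selection in Large Spatial Networks with Ellipsoidal Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neighbor selection rule of Shao, Pan, Mesbahi, Xi and Li, each agent follows only those neighbors whose states change more slowly than its own. This paper asks how many agents each leader wins under this rule when the leaders disagree. We consider large networks that fill a smooth region of dimension at least two with a smooth positive density. A fixed number of leaders sit at distinct interior points. The sensing range tends to zero but exceeds the spacing of the agents by more than a logarithmic factor; for random positions, polylogarithmic degree suffices. Without selection, almost all agents settle near a single average of the inputs. If the sensing region is a ball or an ellipsoid, selection instead splits almost all agents into camps, each settling near the input of one leader. Leaders with equal gains win asymptotically equal numbers of agents, regardless of their locations, and the camps converge to the cells of a gravitational allocation. This property characterizes ellipsoids: for every other symmetric convex sensing region, it fails for some domain and placement of leaders.

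## I. Introduction

When the leaders of a diffusively coupled network receive different inputs, each agent converges to a convex combination of those inputs [4]. The coefficients measure the influence of the leaders. They depend on the topology, so a rule that removes links also redistributes influence.

### A. Motivation

Shao et al. [1] introduced the *following the slower neighbor* (FSN) network. Agent $i$ retains neighbor $j$ when $v_j<v_i$, where $v$ is the positive eigenvector of the perturbed Laplacian. The ratio $v_i/v_j$, called the relative tempo, can be measured locally. They proved that every agent remains reachable from an input and studied the gain in convergence rate. Later work treats directed networks [2] and uses the relative tempo to identify leaders [3].

For heterogeneous inputs, it is noted in [1] that the FSN network exhibits clustering, but the clusters are not described. This raises a question that does not seem to have been considered: *after selection, which agents follow which leader, and how many does each leader get?*

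We study it for agents that interact within a sensing range, the robotic setting that motivates [1]. One might expect a central leader to win more agents than a leader in a remote corner. Indeed, existing algorithms for equitable partitions use positions and adjust the cells by feedback on their masses [7]. Potential-based routing distributes traffic by computing an electrical potential for that purpose [8], [9]. The FSN rule uses no positions and counts no agents. It makes one comparison per link.

### B. Contribution

All results hold under Assumption 1 below, which formalizes the setting in the abstract. There are two main theorems.

First, for ellipsoidal sensing regions, we determine the limiting steady state of the FSN network (Theorem 1). A leader with gain $b_l$ wins a fraction $b_l/\sum_q b_q$ of the agents. This fraction does not depend on the domain, the density, or the locations of the leaders. Before selection, the same number is the weight that almost every agent gives to that leader (Proposition 1). Thus selection asymptotically preserves each leader's total influence, while turning near agreement into complete polarization.

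Second, among symmetric convex sensing regions, only ellipsoids have this property (Theorem 2). It fails, for instance, for square neighborhoods in the plane.

The camps are basins of a gradient flow. In the continuum, the equality of their masses is the principle of gravitational allocation. It was proposed by Sodin and Tsirelson [10], developed in [11]–[13], and is related to the flow of Dacorogna and Moser [14]. We do not claim that principle as new. Our contribution is that the FSN rule realizes it, together with the exact condition on the sensing region.

Several ingredients also have precedents. Near agreement before selection is an instance of a known effect [5], [6]. Green's function expansions of eigenfunctions with small traps are classical in the continuum [15]. For random geometric graphs, [16] proves $\ell^1$ convergence for Poisson equations with point sources, and [17], [18] develop Lipschitz regularity. Here we need the signs of individual increments in the presence of point sources, also for deterministic positions. We therefore prove the required estimate directly.

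### C. Organization

The model is given in §II and two contrasting examples in §III. The relative tempo is analyzed in §IV, and the main theorems are in §V. Concluding remarks appear in §VI. Longer proofs are in the Appendix.

## II. Preliminaries

Write $|A|$ for volume and $\mathbb B(x,a)$ for an open ball. Positive constants $c,C$ do not depend on the number of agents $n$. Estimates are asserted for all sufficiently large $n$.

Consider a connected undirected graph with unit weights, neighbor sets $\mathcal N_i$ and Laplacian $L$. Agents $1,\dots,m$ are leaders. Leader $l$ receives a constant input $\boldsymbol u_l$ with gain $b_l>0$; in [1] all gains equal one. Put $b=\sum_l b_l$ and $\beta_l=b_l/b$. Each coordinate of the state obeys

$$\dot{\boldsymbol x}=-L_B\boldsymbol x+B\boldsymbol u,\qquad L_B=L+\operatorname{diag}(b_1,\dots,b_m,0,\dots,0),$$

where the $l$th column of $B$ is $b_le_l$. Let $\lambda>0$ be the smallest eigenvalue of $L_B$. Let $v$ be its positive eigenvector, normalized by $\frac1n\sum_iv_i=1$.

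**Definition 1 (FSN network [1]).** In the FSN network, agent $i$ follows the neighbors $j\in\mathcal N_i$ with $v_j<v_i$, and leaders keep their inputs. Its perturbed Laplacian is denoted by $\bar L_B$.

Every follower has a slower neighbor, since $\sum_{j\in\mathcal N_i}(v_i-v_j)=\lambda v_i>0$. Hence $\bar L_B$ is triangular with positive diagonal when the agents are ordered by $v$. The steady states before and after selection are $H\boldsymbol u$ and $\bar H\boldsymbol u$, where

$$H=L_B^{-1}B,\qquad \bar H=\bar L_B^{-1}B.$$

Both matrices are nonnegative with unit row sums. The *share* of leader $l$ after selection is $\bar s_l=\frac1n\sum_i\bar H_{il}$.

The *FSN walk* moves from an agent to each retained neighbor at rate one. When at leader $l$, it is absorbed at rate $b_l$. Thus $\bar H_{il}$ is the probability that the walk from $i$ is absorbed at $l$.

We next describe the spatial networks. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, with smooth boundary. Let $\rho\in C^\infty(\bar\Omega)$ be a strictly positive probability density, and write $\rho(A)=\int_A\rho$. The *sensing region* $K=-K$ is a compact convex set with nonempty interior. Agents have positions $X_1,\dots,X_n\in\Omega$. Distinct agents $i,j$ are neighbors when $X_j-X_i\in rK$.

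**Assumption 1.** The objects $\Omega,\rho,K,m,b_1,\dots,b_m$ are fixed. The positions and the numbers $r,\ell$ depend on $n$, and the following hold.

1. There is a partition of $\Omega$ into Borel cells $Q_i\subset\mathbb B(X_i,\ell)$ with $\rho(Q_i)=1/n$.
2. As $n\to\infty$, $r\to0$ and $\varepsilon:=(\ell/r)\log(1/r)\to0$.
3. The leader positions $X_l$ converge to distinct points $z_l\in\Omega$. We write $Z=\{z_1,\dots,z_m\}$.

**Remark 1.** Suppose the positions are independent samples from $\rho$. By [19, Theorem 1.1], condition 1 holds almost surely for large $n$, with $\ell=O(n^{-1/2}\log^{3/4}n)$ if $d=2$ and $\ell=O((\log n/n)^{1/d})$ if $d\ge3$. Condition 2 then holds if $r\to0$ and

$$nr^2/\log^{7/2}n\to\infty\quad(d=2),\qquad nr^d/\log^{d+1}n\to\infty\quad(d\ge3).$$

For condition 3, take leader $l$ to be the agent nearest to $z_l$.

A linear change of coordinates preserves the graph and Assumption 1. We therefore always use coordinates in which

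$$\frac1{|K|}\int_Kzz^\top dz=2I. \tag{1}$$

In these coordinates, $K$ is an ellipsoid exactly when it is a ball. Put

$$k=n|rK|,\qquad \gamma=nkr^2=k^2r^{2-d}/|K|.$$

The degrees are of order $k$. Since $1/n\le C\ell^d$, we have $k/\log^2(1/r)\to\infty$.

We identify $f\in\mathbb R^n$ with the function equal to $f_i$ on $Q_i$. Integral norms and the inner product $\langle f,g\rangle=\int fg\rho$ are taken with respect to $\rho$. Set $\mathcal L=L/(kr^2)$ and

$$\mathcal E(f,g)=\langle f,\mathcal Lg\rangle=f^\top Lg/\gamma,\qquad \mathcal E(f)=\mathcal E(f,f).$$

Let $J(x,y)=1$ if $x\in Q_i$, $y\in Q_j$ and $X_j-X_i\in rK$, and let $J=0$ otherwise. Then

$$\mathcal Lf(x)=\frac1{r^2|rK|}\int_\Omega J(x,y)\,(f(x)-f(y))\,\rho(y)\,dy. \tag{2}$$

For $x,y\in\Omega$, we have $J(x,y)=\mathbf 1_{rK}(y-x)$ unless $y-x$ lies in the shell

$$\Sigma=(r+C\ell)K\setminus(r-C\ell)K,\qquad |\Sigma|\le C'(\ell/r)|rK|. \tag{3}$$

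In particular, $\mathcal E(f)\ge cr^{-d-2}\iint_{|x-y|\le cr}(f(x)-f(y))^2\,dx\,dy$. Ponce's Poincaré inequality and compactness theorem for such integrals give the following.

**Lemma 1** ([20, Theorems 1.1 and 1.2])**.** *We have $\|f-\langle f,1\rangle\|_2^2\le C\mathcal E(f)$. A sequence $f_n$ with mean zero and bounded $\mathcal E(f_n)$ is relatively compact in $L^2(\Omega)$, and its limit points lie in $H^1(\Omega)$.*

The graph is therefore connected for large $n$.

Finally, let $U$ be the solution with $\int U\rho=0$ of

$$-\operatorname{div}(\rho^2\nabla U)=\rho-\sum_l\beta_l\delta_{z_l}\ \text{ in }\Omega,\qquad \partial_\nu U=0\ \text{ on }\partial\Omega. \tag{4}$$

By the classical theory of the Neumann function [21], $U$ is smooth on $\bar\Omega\setminus Z$, and

$$\rho^2\nabla U(x)=\frac{\beta_l\,(x-z_l)}{\omega_d\,|x-z_l|^d}+o(|x-z_l|^{1-d})\quad\text{as }x\to z_l, \tag{5}$$

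where $\omega_d$ is the area of the unit sphere. In particular, $U(x)\to-\infty$ as $x\to z_l$.

## III. A Motivational Scenario

Consider first a path with $n\ge4$ agents, whose first three agents are leaders with unit gains. Here $\lambda\le3/n<1$. Summing rows of the eigenvalue equation gives

$$v_{i+1}-v_i=(1-\lambda)\sum_{j\le i}v_j\quad(i=1,2),\qquad v_{i+1}-v_i=\lambda\sum_{j>i}v_j\quad(i\ge3).$$

So each agent after the first retains only its predecessor. The followers converge to $(\boldsymbol u_1+2\boldsymbol u_2+5\boldsymbol u_3)/8$ before selection, and to $(\boldsymbol u_1+\boldsymbol u_2+2\boldsymbol u_3)/4$ after it. On a general graph, then, selection changes the influence of the leaders and need not create camps.

Now let the agents fill a disk uniformly, with circular sensing regions. Put one leader at the center and another near the rim, with equal gains. Assigning agents to the nearest leader would give the central one about 80% of them. We shall see that, before selection, almost all agents settle near $(\boldsymbol u_1+\boldsymbol u_2)/2$. After selection, asymptotically half settle near $\boldsymbol u_1$ and half near $\boldsymbol u_2$.

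## IV. Relative Tempo in Spatial Networks

Throughout this section, Assumption 1 holds and $K$ need not be an ellipsoid.

### A. The Network before Selection

We begin by showing that vectors with bounded $f^\top Lf$ are nearly constant, even at individual agents.

**Lemma 2.** *For every compact $S\subset\Omega$ and every $f\in\mathbb R^n$,*

$$\|f-\langle f,1\rangle\|_2^2+\max_{X_i\in S}|f_i-\langle f,1\rangle|^2\le C_S\,f^\top Lf/k.$$

*Proof:* See the Appendix.

**Proposition 1.** *Before selection, $H_{il}=\beta_l+O(k^{-1/2})$, both in root mean square over $i$ and uniformly for $X_i$ in a compact subset of $\Omega$.*

*Proof:* The $l$th column $f$ of $H$ satisfies $L_Bf=b_le_l$. Hence $f^\top Lf\le b_lf_l\le b_l$. By Lemma 2, $f$ is within $O(k^{-1/2})$ of its mean in both senses. Summing the equations gives $\sum_qb_qf_q=b_l$, so the mean is $\beta_l+O(k^{-1/2})$. ∎

### B. Limit of the Eigenvector

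The eigenvector $v$ is also nearly constant. The FSN network is determined by its small deviation from a constant, which we rescale as

$$w=\frac\gamma b\,(v-1).$$

Write $D_hf(x)=f(x+h)-f(x)$. The next lemma upgrades weak convergence to convergence of individual increments.

**Lemma 3.** *Let $O\subset\Omega$ be open and $S\subset O$ compact. If $f\in\mathbb R^n$ satisfies $\|f\|_1+\sup_O|\mathcal Lf|\le1$, then*

$$|f(x)|\le C,\qquad |D_hf(x)|\le Cr\qquad(x\in S,\ h\in2rK),$$

*with $C$ and the threshold on $n$ independent of $f$. Suppose a sequence of such vectors converges in distributions on $O$ to $f_\infty\in C^\infty(O)$. Then, uniformly over the same $x$ and $h$,*

$$f(x)=f_\infty(x)+o(1),\qquad D_hf(x)=h\cdot\nabla f_\infty(x)+o(r).$$

*Proof:* See the Appendix.

**Proposition 2.** *Uniformly for $X_i$ in a compact subset of $\Omega\setminus Z$ and $j\in\mathcal N_i$,*

$$w_i=U(X_i)+o(1),\qquad w_j-w_i=\nabla U(X_i)\cdot(X_j-X_i)+o(r).$$

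*Proof:* See the Appendix.

### C. Paths of Influence

By Proposition 2, away from critical points of $U$, an agent retains essentially the neighbors in one half of its sensing region. Define

$$\Gamma(p)=\frac1{|K|}\int_K|p\cdot z|\,dz.$$

For $p\ne0$, the gradient $\nabla\Gamma(p)=|K|^{-1}\int_K\operatorname{sgn}(p\cdot z)\,z\,dz$ is the centroid of $\{z\in K:p\cdot z>0\}$. It is odd and homogeneous of degree zero. It is also locally Lipschitz, since turning $p$ by an angle $t$ changes this half of $K$ by volume $O(t)$.

A *descent curve* of $U$ is a solution $\xi:[0,T]\to\{x\in\Omega\setminus Z:\nabla U(x)\ne0\}$ of

$$\dot\xi=-\nabla\Gamma(\nabla U(\xi)). \tag{6}$$

**Lemma 4.** *Suppose a descent curve leads from $x$ to $y$. Let $\mathcal D$ be an open ball with $\bar{\mathcal D}\subset\Omega$, $\partial\mathcal D\cap Z=\emptyset$ and $U(y)<\min_{\partial\mathcal D}U$. If $i=i(n)$ satisfies $X_i\to x$, then*

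$$\sum_{l:\,z_l\in\mathcal D}\bar H_{il}\to\mathbf 1_{\mathcal D}(y).$$

*Proof:* Take a compact neighborhood $S$ of the curve that avoids $\partial\Omega$, $Z$ and the critical points of $U$. For large $n$ it contains no leader.

Let $X_j\in S$. By (3) and Proposition 2, the union of the cells of the neighbors retained by $j$ differs from

$$X_j+r\{z\in K:\nabla U(X_j)\cdot z<0\}$$

by volume $o(r^d)$, uniformly in $j$. Choosing a retained neighbor uniformly amounts to choosing a point of this union with density proportional to $\rho$, and taking its cell. The mean step of the FSN walk from $j$ is therefore

$$-r\nabla\Gamma(\nabla U(X_j))+o(r).$$

We now apply the usual fluid limit argument [22]. Stop the walk when it leaves $S$. Its steps are $O(r)$, so its martingale part has variance $O(r)$ over $\lfloor T/r\rfloor$ steps. By Doob's inequality, that part tends to zero uniformly in probability. The field in (6) is Lipschitz on $S$, so Gronwall's inequality shows that the walk tracks $\xi$. In particular, its position after $\lfloor T/r\rfloor$ steps tends to $y$ in probability.

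By Proposition 2, the value of $w$ at that position tends to $U(y)$ in probability. Agents within $Cr$ of $\partial\mathcal D$ have $w\ge\min_{\partial\mathcal D}U-o(1)$. Since $w$ decreases at every step, with probability tending to one the walk never crosses $\partial\mathcal D$ afterwards. It is then absorbed at a leader on the same side of $\partial\mathcal D$ as $y$. ∎

## V. Steady State after Neighbor Selection

### A. Ellipsoidal Sensing Regions

Let $\Phi_t$ be the flow of $V=-\rho\nabla U$. The *basin* $\Omega_l$ consists of $z_l$ and all points of $\Omega\setminus Z$ whose trajectories reach $z_l$. The next lemma adapts the Liouville argument of [12], [13] to a weighted domain with boundary.

**Lemma 5.** *The basins are disjoint, open and connected, and $\rho(\Omega_l)=\beta_l$.*

*Proof:* The field $V$ is tangent to $\partial\Omega$, so interior trajectories never meet the boundary. Let $\mathcal D$ be a small ball centered at $z_l$. By (5), the inward radial component of $V$ is bounded below by a positive constant on $\bar{\mathcal D}\setminus\{z_l\}$. Hence $\Omega_l$ consists of $\mathcal D$ and the points whose trajectories enter $\mathcal D$. It is thus open and connected, and different basins are disjoint.

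The potential $U$ is nondecreasing along backward trajectories, so these stay away from $Z$ and exist for all time. Consequently $(y,t)\mapsto\Phi_{-t}(y)$ is a diffeomorphism from $\partial\mathcal D\times(0,\infty)$ onto $\Omega_l\setminus\bar{\mathcal D}$.

By (4), $\operatorname{div}(\rho V)=\rho$ off $Z$. Liouville's formula shows that $\Phi_{-t}$ multiplies $\rho$-measure by $e^{-t}$. Therefore

$$\rho(\Omega_l\setminus\bar{\mathcal D})=\int_0^\infty e^{-t}dt\int_{\partial\mathcal D}\rho^2\,\partial_\nu U=\beta_l-\rho(\mathcal D),$$

where the last equality is (4) integrated over $\mathcal D$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $K$ be an ellipsoid. Then $\bar H_{il}\to1$ uniformly for $X_i$ in any compact subset of $\Omega_l$. Consequently, for every leader $l$ and every $\eta\in(0,1/2)$,*

$$\frac1n\#\{i:\bar H_{il}\ge1-\eta\}\to\frac{b_l}{b_1+\dots+b_m},$$

*and $\bar s_l$ has the same limit. For equal gains, the limit is $1/m$.*

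*Proof:* By compactness, it suffices to consider agents with $X_i\to x\in\Omega_l$. Let $\mathcal D$ be a small ball centered at $z_l$ whose closure contains no other point of $Z$.

Suppose $x\ne z_l$. Under (1), $K$ is a ball and $\Gamma(p)=c|p|$. Descent curves are then reparametrized trajectories of $V$. The trajectory from $x$ meets no critical point, and $U\to-\infty$ along it. It therefore reaches a point $y\in\mathcal D\setminus\{z_l\}$ with $U(y)<\min_{\partial\mathcal D}U$. Lemma 4 gives $\bar H_{il}\to1$.

Suppose $x=z_l$. Choose a smaller concentric ball $\mathcal D'$ with $\max_{\partial\mathcal D'}U<\min_{\partial\mathcal D}U$. A walk from $i$ that leaves $\mathcal D$ must first pass within $Cr$ of $\partial\mathcal D'$, and later within $Cr$ of $\partial\mathcal D$. By Proposition 2, this would increase $w$. So $\bar H_{il}=1$ for large $n$.

The empirical distribution of the positions converges weakly to $\rho$. Exhausting $\Omega_l$ by compact sets and using Lemma 5, we find that the displayed fraction has lower limit at least $\beta_l$. The sets being counted are disjoint for different $l$, and $\sum_l\beta_l=1$. This proves the stated limits. ∎

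**Example 1.** Return to the disk of §III, viewed as the unit disk in $\mathbb C$, with leaders at $0$ and $z\neq0$. Up to a positive factor and an additive constant,

$$U(x)=\log|x|+\log|x-z|+\log|1-\bar zx|-|x|^2.$$

The camps converge to the two basins of this function. Moving $z$ changes their shapes, but each always has area $\pi/2$.

**Remark 2.** By Lemma 1, $\lambda_2(L_B)\ge\lambda_2(L)\ge ckr^2$, whereas $\lambda\le b/n$. The ratio $\lambda_2(L_B)/\lambda$ is thus at least $c\gamma\to\infty$. So the modes that disturb a measurement of the relative tempo decay much faster than the mode being measured. However, away from the leaders and the boundary, neighboring entries of $v$ differ by only $O(r/\gamma)$. As in Definition 1, our results assume exact comparisons.

### B. Other Sensing Regions

Under (1), the potential $U$ does not depend on the shape of $K$. The direction of the drift (6) does. The next theorem shows that any departure from an ellipsoid can bias the shares.

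**Theorem 2.** *Let $K$ be a symmetric convex sensing region that is not an ellipsoid. In coordinates satisfying (1), let $\Omega$ be the unit ball with constant density. There exist $m$ and distinct points $z_1,\dots,z_m\in\Omega$ such that every sequence of networks with these data, unit gains and satisfying Assumption 1 has*

$$\liminf_{n\to\infty}\ \sum_{l=1}^m\Big|\bar s_l-\frac1m\Big|>0.$$

*Proof:* See the Appendix.

By Proposition 1, these leaders have asymptotically equal influence before selection. The imbalance is created by the selection itself.

## VI. Concluding Remarks

Under Assumption 1 and with ellipsoidal sensing, following the slower neighbor partitions almost all agents among the leaders in proportion to their gains. The gains can therefore be used to prescribe the asymptotic sizes of teams, without using positions or counting agents. No other symmetric convex sensing region gives this guarantee for all domains and placements.

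Our results give no convergence rate for the shares, and they keep the number of leaders fixed. For random positions, the required degree exceeds the connectivity threshold by a power of $\log n$. It would be interesting to remove that factor, and to treat a number of leaders that grows with $n$.

## Appendix

### Proof of Lemma 2

The $L^2$ bound follows from Lemma 1, since $\gamma\ge ck^2$.

For the pointwise bound, fix $a>0$ with $2a<\operatorname{dist}(S,\partial\Omega)$. Take $\tau=cr$ with $\mathbb B(0,3\tau)\subset rK$. Let $\tilde f$ be a standard mollification of $f$ at radius $\tau$. Then

$$|\nabla\tilde f(x)|^2\le Cr^{-d-2}\int_{\mathbb B(x,\tau)}(f(y)-f(x))^2dy.$$

Hence $\int_{\mathbb B(X_i,a)}|\nabla\tilde f|^2\le C\mathcal E(f)$ for $X_i\in S$.

Every cell meeting $\mathbb B(X_i,2\tau)$ belongs to $i$ or to a neighbor of $i$. So, for $x\in\mathbb B(X_i,\tau)$, Jensen's inequality gives

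$$|\tilde f(x)-f_i|^2\le\frac C{nr^d}\sum_{j\in\mathcal N_i}(f_j-f_i)^2\le\frac Ck\,f^\top Lf.$$

Now double the radius repeatedly, starting from $\tau$, until it lies in $(a/2,a]$. By Poincaré's inequality on balls and $d\ge2$, consecutive averages of $\tilde f$ differ by at most

$$C\big(r^{2-d}\mathcal E(f)\big)^{1/2}\le C'(f^\top Lf)^{1/2}/k.$$

There are $O(\log(1/r))=O(\sqrt k)$ doublings. The final average differs from $\langle f,1\rangle$ by at most $C\|f-\langle f,1\rangle\|_2$. Adding these bounds proves the lemma. ∎

### Proof of Lemma 3

We treat (2) as a perturbation of the averaging operator

$$Pg(x)=\frac1{|rK|}\int_{rK}g(x+z)\,dz,$$

which acts on bounded Borel functions on $\mathbb R^d$.

*Step 1: smoothing.* For $h,h'\in2rK$ and $j\ge0$, we claim that

$$\|D_hP^jg\|_\infty\le\frac{C\|g\|_\infty}{\sqrt{j+1}},\qquad \|D_hD_{h'}P^jg\|_\infty\le\frac{C\|g\|_\infty}{j+1}. \tag{7}$$

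By scaling, take $r=1$. The uniform law on $K$ is a mixture in which one component has weight $p>0$ and density $\zeta^2$, with $\zeta\in C_c^\infty(\operatorname{int}K)$. Let $Z_1,\dots,Z_q$ be independent with this density, and let $Z^{(q)}$ be their sum. Integration by parts gives

$$\nabla_x\,\mathbb E\,g(x+Z^{(q)})=-\mathbb E\Big[g(x+Z^{(q)})\,\frac1q\sum_{t=1}^q\frac{2\nabla\zeta(Z_t)}{\zeta(Z_t)}\Big].$$

The summands are independent, centered and square integrable. So this gradient is at most $C\|g\|_\infty/\sqrt q$. The corresponding differences $D_h$ are at most $C\|g\|_\infty/\sqrt{q+1}$, a bound that also holds for $q=0$.

Among $j$ steps, the number $q$ drawn from $\zeta^2$ is binomial, and $\mathbb E(q+1)^{-1}\le1/(p(j+1))$. Conditioning on the other steps proves the first bound in (7). The second follows by splitting $P^j$ into two halves, since $P$ commutes with differences.

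*Step 2: a local estimate.* Let $\theta>0$ be small. Suppose that $\mathbb B(x_0,4a)\subset O$, $a\le1$ and $\theta^2a\ge r$. Put

$$A=\sup_{\mathbb B(x_0,2a)}|f|,\qquad M=r^{-1}\sup\{|D_hf(x)|:x\in\mathbb B(x_0,3a),\ h\in2rK\}.$$

Take a smooth cutoff $0\le\chi\le1$, supported in $\mathbb B(x_0,a)$ and equal to one on $\mathbb B(x_0,a/2)$, with $|\nabla^j\chi|\le C_ja^{-j}$.

Let $E(x,y)=\mathbf 1_{rK}(y-x)-J(x,y)$. In (2) we have $\rho(y)/\rho(x)=1+O(r)$. So, on the support of $\chi$,

$$(I-P)f(x)=\frac1{|rK|}\int E(x,y)(f(x)-f(y))\,dy+O(r^2(1+M)).$$

Also,

$$(I-P)(\chi f)=\chi(I-P)f+f(I-P)\chi-\frac1{|rK|}\int_{rK}D_z\chi\,D_zf\,dz.$$

Since $K=-K$, the last two terms are $O(r^2A/a^2)$ and $O(r^2M/a)$. In the integral against $E$, replacing $\chi(x)$ by $\frac12(\chi(x)+\chi(y))$ costs another $O(r^2M/a)$. Thus, on all of $\mathbb R^d$,

$$(I-P)(\chi f)=r^2g+\frac1{|rK|}\int_\Sigma F_z\,dz,\qquad \|g\|_\infty\le C\Big(1+\frac Ma+\frac A{a^2}\Big),$$

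where

$$F_z(x)=\tfrac12\big(\chi(x)+\chi(x+z)\big)\,E(x,x+z)\,\big(f(x)-f(x+z)\big).$$

We have $|F_z|\le rM$. Since $E$ is symmetric, $F_{-z}(x)=-F_z(x-z)$, and hence

$$\int_\Sigma F_z\,dz=-\tfrac12\int_\Sigma D_{-z}F_z\,dz.$$

Take $N=\lceil(\theta a/r)^2\rceil$ and write $I-P^N=\sum_{j<N}P^j(I-P)$. Apply the first bound of (7) to $g$ and the second to $F_z$. With (3), this gives

$$\begin{aligned}r^{-1}\|D_h(I-P^N)(\chi f)\|_\infty&\le Cr\sqrt N\,\|g\|_\infty+C(\ell/r)M\log(N+1)\\&\le C(\theta+\varepsilon)M+C\theta(1+A/a).\end{aligned} \tag{8}$$

By (7) again, $r^{-1}\|D_hP^N(\chi f)\|_\infty\le CA/(\theta a)$. Comparing $f(x)$ with its average over $\mathbb B(x,\theta^2a)$ gives

$$A\le C\theta^2aM+C(\theta^2a)^{-d}. \tag{9}$$

Combining these bounds, with $C$ independent of $\theta$ and $a$, we obtain

$$r^{-1}|D_hf(x_0)|\le C(\theta+\varepsilon)M+C_\theta\,a^{-d-1}. \tag{10}$$

*Step 3: absorbing $M$.* Fix an open set $O'\supset S$ with compact closure in $O$. Put $\delta(x)=\min\{1,\operatorname{dist}(x,\partial O')\}$ and

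$$M^*=\sup_{x\in O',\,h\in2rK}\delta(x)^{d+1}\,|D_hf(x)|/r<\infty.$$

For $x_0\in O'$, take $a=\delta(x_0)/4$. If $\theta^2a\ge r$, apply (10) with $M\le a^{-d-1}M^*$.

If $\theta^2a<r$, a cruder bound suffices. Solving (2) for $f(x)$ and using $\|f\|_1\le1$ shows that $|f|\le Cr^{-d}$ near $\bar O'$. The weighted increment at $x_0$ is then at most $C_\theta$.

Together these cases give $M^*\le C(\theta+\varepsilon)M^*+C_\theta$. Choosing $\theta$ small and then $n$ large yields $M^*\le C$. With (9), this proves the first assertion.

*Step 4: convergence.* The first assertion gives $|f(x)-f(y)|\le C(|x-y|+r)$ locally in $O$. Convergence in distributions therefore implies locally uniform convergence.

Fix a small $a$ and let $x_0\in S$, so that $A,M\le C$. Write

$$\chi(f-f_\infty)=(I-P^N)(\chi f)+P^N\big(\chi(f-f_\infty)\big)-(I-P^N)(\chi f_\infty),$$

and apply $r^{-1}D_h$. The first term is $O(\theta+\varepsilon)$ by (8). The second is $O(\theta^{-1}\|\chi(f-f_\infty)\|_\infty)$ by (7). The third is $O(Nr^2)=O(\theta^2)$, because $\chi f_\infty$ is smooth. Letting $n\to\infty$ and then $\theta\to0$ proves the second assertion. ∎

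### Proof of Proposition 2

The Rayleigh quotient of the constant vector gives $n\lambda\le b$. Hence $v^\top Lv\le b\|v\|_2^2=b(1+\|v-1\|_2^2)$. By Lemma 2, $v\to1$ in $L^2$ and uniformly on compact subsets of $\Omega$. In particular, $v_l\to1$ for every leader. The eigenvalue equation reads

$$\mathcal Lw=\frac{n\lambda}b\,v-n\sum_l\beta_lv_le_l. \tag{11}$$

*An $L^1$ bound.* Let $g$ be a bounded function with $\langle g,1\rangle=0$. Let $\psi\in\mathbb R^n$ be the mean-zero solution of $(\mathcal L\psi)_i=n\int_{Q_i}g\rho$. Since $\mathcal E(\psi)=\langle g,\psi\rangle$, Lemma 1 gives

$$\|\psi\|_2+\mathcal E(\psi)^{1/2}\le C\|g\|_\infty.$$

Lemma 3 then gives $|\psi_l|\le C\|g\|_\infty$ at each leader. By (11),

$$\langle w,g\rangle=\langle\mathcal Lw,\psi\rangle=\frac{n\lambda}b\langle v-1,\psi\rangle-\sum_l\beta_lv_l\psi_l. \tag{12}$$

Taking $g=\operatorname{sgn}w-\langle\operatorname{sgn}w,1\rangle$ shows that $\|w\|_1\le C$.

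*The weak limit.* Now fix $g\in C^\infty(\bar\Omega)$ with mean zero. By Lemma 1, along a subsequence $\psi\to\Psi$ in $L^2$, with $\Psi\in H^1$. On $\Omega\times2K$, define

$$Tf(x,z)=r^{-1}J(x,x+rz)\,\big(f(x+rz)-f(x)\big),$$

which is understood to be zero when $x+rz\notin\Omega$. For $\phi\in C^\infty(\bar\Omega)$, let $\phi^n_i=\phi(X_i)$. Then

$$\langle g,\phi^n\rangle=\mathcal E(\psi,\phi^n)=\frac1{2|K|}\iint T\psi\;T\phi^n\,\rho(x)\rho(x+rz)\,dx\,dz.$$

The functions $T\psi$ are bounded in $L^2$ and vanish for $z\notin(1+o(1))K$. Test them against functions in $C_c^\infty(\Omega\times\operatorname{int}K)$, and move the difference quotient onto the test function. This shows that $T\psi$ converges weakly to $\mathbf 1_K(z)\,z\cdot\nabla\Psi(x)$.

The functions $T\phi^n$ are uniformly bounded and converge almost everywhere to $\mathbf 1_K(z)\,z\cdot\nabla\phi(x)$. Using (1), we conclude that

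$$\int g\phi\rho=\int\rho^2\nabla\Psi\cdot\nabla\phi.$$

Thus $\Psi$ is the unique mean-zero Neumann solution of $-\operatorname{div}(\rho^2\nabla\Psi)=\rho g$. It is smooth, and the whole sequence converges to it. Lemma 3 gives $\psi_l\to\Psi(z_l)$. By (12) and (4),

$$\langle w,g\rangle\to-\sum_l\beta_l\Psi(z_l)=\langle U,g\rangle.$$

Both $w$ and $U$ have mean zero, so $w\to U$ in distributions.

*Increments.* By (11), $\mathcal Lw$ is locally bounded in $\Omega\setminus Z$, uniformly for large $n$. Apply Lemma 3 to a fixed multiple of $w$, with $x\in Q_i$ and $x+h\in Q_j$. Since $h=X_j-X_i+O(\ell)$ and $\ell=o(r)$, the proposition follows. ∎

### Proof of Theorem 2

We place the leaders near a sphere. The drift carries too many agents toward certain parts of it, and the potential keeps their walks from moving back.

*Step 1: a biased exit distribution.* Let $\varrho_K$ be the radial function of $K$. In polar coordinates,

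$$\Gamma(p)=\frac1{(d+1)|K|}\int_{S^{d-1}}|p\cdot\omega|\,\varrho_K(\omega)^{d+1}\,d\omega.$$

The cosine transform $f\mapsto\int|p\cdot\omega|f(\omega)\,d\omega$ is injective on even continuous functions on the sphere [23, Appendix C]. Since $K$ is not a ball, $\Gamma$ is not constant on $S^{d-1}$.

Along $\dot\xi=\nabla\Gamma(\xi)$, Euler's identity gives

$$\frac d{dt}|\xi|=\frac{\Gamma(\xi)}{|\xi|}\ge c,\qquad \frac d{dt}\frac{\Gamma(\xi)}{|\xi|}=\frac{|\nabla\Gamma(\xi)|^2-\Gamma(\xi)^2/|\xi|^2}{|\xi|}\ge0.$$

The last numerator is the squared tangential part of $\nabla\Gamma$. It is positive on a nonempty open cone.

Let $\Theta(x)\in S^{d-1}$ be the direction of the point where the trajectory from $x\ne0$ leaves $\mathbb B(0,R)$. For $x$ uniform in this ball, the law of $\Theta(x)$ does not depend on $R$, by homogeneity. It is not uniform, because $\mathbb E\,\Gamma(\Theta(x))>\mathbb E\,\Gamma(x/|x|)$. Hence there is a real spherical harmonic $Y$ of degree $j\ge1$ with

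$$\max|Y|=1,\qquad \mathbb E\,Y(\Theta(x))=10\kappa>0.$$

Extend $Y$ homogeneously with degree zero. Choose $R<1$ and a compact annulus $A\subset\mathbb B(0,R)\setminus\{0\}$ with $\rho(A)\ge1-\kappa$. Then

$$\int_AY(\Theta(x))\,\rho\,dx\ge10\kappa R^d-\rho(\mathbb B(0,R)\setminus A)\ge9\kappa. \tag{13}$$

*Step 2: a continuous distribution of leaders.* For a probability measure $\mu$, let $U^\mu$ solve (4) with $\mu$ in place of $\sum_l\beta_l\delta_{z_l}$. Let $\sigma$ be the uniform probability measure on $\{|x|=R\}$, and take $\mu=(1+\tau Y)\sigma$ with $0<\tau<\kappa$.

Then $U^\mu=U^\sigma-\tau W$, where $W$ is the mean-zero Neumann solution of $-\rho^2\Delta W=Y\sigma$. Separation of variables gives

$$U^\mu(x)=c_0+\frac{R^2-|x|^2}{2d\rho}-\tau\alpha\Big(\frac{|x|}R\Big)^jY(x)\qquad(|x|\le R). \tag{14}$$

Here $c_0$ is a constant, and $\alpha>0$ because $\alpha\int Y^2d\sigma=\rho^2\int|\nabla W|^2$.

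For $\tau=0$, equation (6) becomes $\dot\xi=\nabla\Gamma(\xi)$, whose trajectories cross the sphere transversally. The right side of (14) is a polynomial in $x$. By continuous dependence, we may therefore fix $\tau$ so small that the following holds for all $x\in A$. The descent curve of $U^\mu$ from $x$ moves outward with radial speed bounded below, and reaches the sphere at a point where $Y\ge Y(\Theta(x))-\kappa$.

Stop these curves at a common radius $R'<R$ close to $R$. Their endpoints $y$ then satisfy

$$U^\mu(y)\le c_0-\tau\alpha\big(Y(\Theta(x))-2\kappa\big). \tag{15}$$

*Step 3: finitely many leaders.* Choose a maximal $3a$-separated set $\{p_q\}$ on the sphere, with nearest-point cells $V_q$. The balls $\mathcal D_q=\mathbb B(p_q,a)$ have disjoint closures. Put $\mu_a=\sum_q\mu(V_q)\delta_{p_q}$. As $a\to0$, $U^{\mu_a}\to U^\mu$ smoothly on compact subsets of $\mathbb B(0,R)$.

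We claim that $U^{\mu_a}-U^\mu\to0$ also uniformly on $\bigcup_q\partial\mathcal D_q$. On compact subsets of $\Omega\times\Omega$, the function $U^{\delta_y}(x)$ is a multiple of the Newtonian or logarithmic kernel plus a smooth function. So it is $O(|x-y|^{3/2-d})$, and its gradient in $y$ is $O(|x-y|^{1-d})$.

Let $x\in\bigcup_q\partial\mathcal D_q$ and fix $t>6a$. For every $q$ we have $|x-p_q|\ge a$, and hence $|x-y|\le4|x-p_q|$ for $y\in V_q$. The cells with $|x-p_q|\le t$ therefore contribute at most

$$C\int_{|x-y|\le4t}|x-y|^{3/2-d}\,d\sigma(y)\le C'\sqrt t$$

in absolute value to either potential. The other cells contribute $O(at^{1-d})$ to the difference. Letting $a\to0$ and then $t\to0$ proves the claim.

Fix a small $a$. Approximate the masses $\mu(V_q)$ by positive fractions $m_q/m$ with sum one. Place $m_q$ distinct leaders of unit gain in $\mathcal D_q$, very close to $p_q$. Write $Y_l=Y(p_q)$ when $z_l\in\mathcal D_q$.

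Make these approximations fine enough. By (14), (15), continuous dependence, and $\int Yd\mu\le\tau<\kappa$, the resulting potential $U$ then has three properties.

1. From each $x\in A$, a descent curve of $U$ leads to a point $y\notin\bigcup_q\bar{\mathcal D}_q$ with $U(y)<c_0-\tau\alpha(Y(\Theta(x))-3\kappa)$.
2. On $\partial\mathcal D_q$, we have $U\ge c_0-\tau\alpha(Y(p_q)+\kappa)$.
3. The leaders satisfy $\frac1m\sum_lY_l\le2\kappa$.

*Step 4: the shares.* Keep the points $z_l$ fixed and let $n\to\infty$. For $x\in A$, let $i(x)$ be the agent whose cell contains $x$. Suppose $Y(p_q)\le Y(\Theta(x))-4\kappa$. By properties 1 and 2 and Lemma 4, the walk from $i(x)$ is absorbed in $\mathcal D_q$ with probability tending to zero. Hence

$$\liminf_{n}\sum_l\bar H_{i(x)l}\,Y_l\ge Y(\Theta(x))-4\kappa.$$

Outside $A$, the sum is at least $-1$. Fatou's lemma and (13) give

$$\liminf_n\sum_l\bar s_lY_l\ge9\kappa-4\kappa-\kappa=4\kappa.$$

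Since $|Y_l|\le1$, property 3 yields $\liminf_n\sum_l|\bar s_l-1/m|\ge2\kappa$. ∎

## References

[1] H. Shao, L. Pan, M. Mesbahi, Y. Xi and D. Li, "Distributed neighbor selection in multi-agent networks," arXiv:2107.12022.

[2] L. Pan et al., "Structural adaptivity of directed networks," arXiv:2208.13223.

[3] E. Matmon and D. Zelazo, "Fiedler-based characterization and identification of leaders in semi-autonomous networks," arXiv:2511.02317.

[4] Y. Cao, W. Ren and M. Egerstedt, "Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks," *Automatica*, vol. 48, 2012.

[5] D. Acemoglu, G. Como, F. Fagnani and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[6] B. Nadler, N. Srebro and X. Zhou, "Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data," *NIPS*, 2009.

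[7] M. Pavone, A. Arsie, E. Frazzoli and F. Bullo, "Distributed algorithms for environment partitioning in mobile robotic networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] M. Kalantari and M. Shayman, "Design optimization of multi-sink sensor networks by analogy to electrostatic theory," *IEEE WCNC*, 2006.

[9] H. Liu, Z.-L. Zhang, J. Srivastava and V. Firoiu, "PWave: A multi-source multi-sink anycast routing framework for wireless sensor networks," *IFIP Networking*, 2007.

[10] M. Sodin and B. Tsirelson, "Random complex zeroes, II. Perturbed lattice," *Israel J. Math.*, vol. 152, 2006.

[11] F. Nazarov, M. Sodin and A. Volberg, "Transportation to random zeroes by the gradient flow," *Geom. Funct. Anal.*, vol. 17, 2007.

[12] S. Chatterjee, R. Peled, Y. Peres and D. Romik, "Gravitational allocation to Poisson points," *Ann. of Math.*, vol. 172, 2010.

[13] N. Holden, Y. Peres and A. Zhai, "Gravitational allocation for uniform points on the sphere," arXiv:1704.08238.

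[14] B. Dacorogna and J. Moser, "On a partial differential equation involving the Jacobian determinant," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, 1990.

[15] M. J. Ward and J. B. Keller, "Strong localized perturbations of eigenvalue problems," *SIAM J. Appl. Math.*, vol. 53, 1993.

[16] L. Bungert, J. Calder, M. Mihailescu, K. Houssou and A. Yuan, "Convergence rates for Poisson learning to a Poisson equation with measure data," arXiv:2407.06783.

[17] J. Calder, N. García Trillos and M. Lewicka, "Lipschitz regularity of graph Laplacians on random data clouds," arXiv:2007.06679.

[18] S. Armstrong and R. Venkatraman, "Quantitative homogenization and large-scale regularity of Poisson point clouds," arXiv:2309.12900.

[19] N. García Trillos and D. Slepčev, "On the rate of convergence of empirical measures in ∞-transportation distance," arXiv:1407.1157.

[20] A. C. Ponce, "An estimate in the spirit of Poincaré's inequality," *J. Eur. Math. Soc.*, vol. 6, 2004.

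[21] C. Miranda, *Partial Differential Equations of Elliptic Type*, 2nd ed. Springer, 1970.

[22] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probab. Surv.*, vol. 5, 2008.

[23] R. J. Gardner, *Geometric Tomography*, 2nd ed. Cambridge University Press, 2006.
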